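\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Base}{\textsc{Base}}
\newcommand{\framedtext}[1]{\begin{center}\fbox{\parbox{0.93\linewidth}{#1}}\end{center}}

\title{Short Proofs for Online Learning under Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joulani, Gy\"orgy and Szepesv\'ari showed, by two black-box reductions, that delayed feedback costs at most a multiplicative factor in adversarial regret and at most an additive term in stochastic regret. We give simpler, self-contained proofs of both bounds. The main simplification is in the stochastic case. If the outcomes are listed in the order in which the base algorithm reads them, a single summation shows that their joint law is unchanged. This replaces three lemmas of the original proof, among them Doob's optional skipping theorem, and removes the assumption that different predictions have independent feedback. In the adversarial case, supporting lines give both inequalities of the theorem, and one exponential moment gives a sharper bound for i.i.d.\ delays.
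\end{abstract}

\section{Introduction}
This paper concerns forecasters that must keep predicting while the feedback on earlier predictions is still on its way, as an advertising system does between showing an ad and hearing of a click. The main result of \citet{JGS}, hereafter JGS, is that any algorithm for immediate feedback can be used in this situation, at a price governed by the largest number of feedbacks outstanding at one time. The result has two halves: a multiplicative bound for adversarial problems (their Theorem~1) and an additive bound for stochastic problems (their Theorem~6).

We prove both halves for the same algorithms and with the same constants. Most of the original work goes into the stochastic half, where one must show that buffered feedback looks to the base algorithm like fresh feedback. JGS follow the feedback of each prediction separately, in order of \emph{arrival}. We follow all the outcomes together, in order of \emph{use}. An outcome that has not been used has influenced nothing, and this one fact gives the whole distributional argument. The adversarial proof was already short, and our saving there is smaller: we keep its decomposition of the regret and need fewer auxiliary facts.

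Section~\ref{sec:model} fixes the model and compares our arguments with earlier ones. Sections~\ref{sec:adv} and~\ref{sec:stoch} treat the adversarial and stochastic bounds. No proof depends on a cited result.

\section{The delayed feedback model}\label{sec:model}
We work with partial monitoring, which includes bandit and full information problems. A reward function $r$ and a feedback function $h$ are given.

\framedtext{\textbf{Protocol.} In round $t=1,\dots,n$:
\begin{enumerate}
\item The environment selects side information $x_t$ and an outcome $b_t$.
\item The forecaster sees $x_t$, predicts $a_t$, and earns the hidden reward $r(x_t,a_t,b_t)$.
\item The feedback $h_t=h(x_t,a_t,b_t)$ is assigned a delay $\tau_t\in\{0,1,\dots,\infty\}$.
\item Every pair $(s,h_s)$ with $s+\tau_s=t$ reaches the forecaster.
\end{enumerate}}

The regret against a class $\mathcal F$ of maps from side information to predictions is
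\[
R_n=\sup_{a\in\mathcal F}\sum_{t=1}^n\bigl(r(x_t,a(x_t),b_t)-r(x_t,a_t,b_t)\bigr).
\]
Round $s$ is \emph{outstanding} in round $t$ if $s<t\le s+\tau_s$. Let $G_t$ be the number of such rounds, and let $G_{i,t}$ be the number of them with $a_s=i$. Put $G_n^*=\max_{t\le n}G_t$ and $G^*_{i,n}=\max_{t\le n}G_{i,t}$. As usual, all maps are measurable and expected regrets are assumed to exist.

\subsection{Related work}
\citet{WO} handled constant delays by interleaving copies of one algorithm. JGS extended this to variable delays and analyzed a queue-based reduction for stochastic problems; see also the thesis of \citet{J}. Both algorithms below are theirs, as are the splitting of the regret over copies and the comparison of counts at the last round in which a prediction is made. Their proofs are the simplest earlier ones we know, and Table~\ref{tab} lists what changes. Later, \citet{Mandel} built on the queue method, \citet{ANP} applied both reductions to ranking, and \citet{EJQRZ} sharpened the adversarial bound for a particular rule of choosing among the copies.

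\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.13\linewidth}|p{0.44\linewidth}|p{0.32\linewidth}|}
\hline
 & JGS & This paper\\ \hline
Adversarial bound & Exact number of copies; Jensen's inequality over copies; concavity of $y\mapsto yf(n/y)$; Jensen's inequality over delays & Upper bound on the number of copies; supporting lines of $f$\\ \hline
I.i.d.\ delays & Mean and variance of $G_t$; Bernstein's inequality; union bound; failure event & One exponential moment, giving a bound smaller by $1+\log n$\\ \hline
Stochastic bound & Independent permutations (Lemma~8); Doob's theorem (Lemma~9); their combination, using independence across predictions (Lemma~4); counting (Lemma~5); running the delayed game past round $n$ & One summation (Lemma~\ref{lem:order}); the same counting\\ \hline
\end{tabular}
\caption{Ingredients of the original proofs and of the present ones.}\label{tab}
\end{table}

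Replayed feedback is also studied by giving each prediction a stack of samples drawn in advance \citep[Section~4.6]{LS}. \citet{Guha} uses such a model for buffered execution under known delays. Starting from outcomes indexed by time, one must first show that the stack model has the right law, which \citet{MCG} do in a separate theorem for their replay design. We need no change of model.

The general tools we use are classical. Lemma~\ref{lem:order} is an instance of the principle of deferred decisions \citep{MR}, and is closely related to the predictable sampling theorem of \citet{K}, which extends Doob's theorem to unordered sampling times. Lemma~\ref{lem:G} uses the standard exponential-moment bound on a maximum \citep[Section~2.5]{BLM}. Our contribution is to apply these ideas in a form that needs only a few lines of proof.

\section{Analysis of the black-box algorithms}
Throughout, \Base{} is an algorithm, possibly randomized, for the problem without delays.

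\subsection{Adversarial setting}\label{sec:adv}
A nondecreasing concave function $f:[0,\infty)\to\mathbb R$ with $f(0)=0$ is a \emph{regret bound} for \Base{} if, for every $k$ and every environment, the expected regret of \Base{} in $k$ non-delayed rounds is at most $f(k)$. Environments may be taken to be oblivious or non-oblivious, provided the same choice is made with and without delays.

\framedtext{\textbf{Algorithm 1: BOLD (JGS).} Maintain copies of \Base{} with independent coins. A copy is \emph{free} unless it is waiting for feedback. In round $t$:
\begin{enumerate}
\item Choose a free copy, without regard to past predictions. If none is free, start a new one.
\item Give $x_t$ to this copy and output its prediction.
\item Pass each arriving feedback to the copy whose prediction produced it.
\end{enumerate}}

The \emph{schedule} consists of the delays and the assignment of rounds to copies. As in JGS, the delays do not react to the predictions. Formally, the schedule is independent of the coins of the copies, so it may be fixed before play.

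Given the schedule, each copy plays a non-delayed game of fixed length, because it receives each feedback before it predicts again. If the environment is oblivious, the copy faces a fixed subsequence of $(x_t,b_t)_{t\le n}$. Otherwise, the environment and the other copies together act as its non-oblivious environment. In both cases the bound $f$ applies to it.

\begin{theorem}\label{thm:adv}
Let $f$ be a regret bound for \Base. For every $g\ge\E[G_n^*]$, BOLD satisfies
\[
\E[R_n]\le\E\left[(G_n^*+1)\,f\Bigl(\frac{n}{G_n^*+1}\Bigr)\right]\le(g+1)\,f\Bigl(\frac{n}{g+1}\Bigr).
\]
\end{theorem}
The choice $g=\E[G_n^*]$ is Theorem~1 of JGS. The proof charges $\alpha$ for each copy and $\beta$ for each round.

\begin{proof}
For $y>0$, concavity provides a line $\alpha+\beta x$ that lies above $f$ and touches it at $x=n/y$. Thus
\begin{equation}\label{eq:line}
\alpha\ge f(0)=0,\qquad \alpha y+\beta n=yf(n/y).
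\end{equation}
Fix the schedule and put $Y=G_n^*+1$. When the last copy is started, all the others are waiting for distinct outstanding rounds, so there are at most $Y$ copies. Let copy $j$ play $n_j$ rounds. Allowing each copy its own comparator can only increase the regret, so
\[
\E[R_n\mid\text{schedule}]\le\sum_j f(n_j)\le\sum_j(\alpha+\beta n_j)\le\alpha Y+\beta n .
\]
With the line for $y=Y$, the right side is $Yf(n/Y)$, which gives the first inequality. With the line for $y=g+1$, we have $\E[Yf(n/Y)]\le\alpha\E[Y]+\beta n\le\alpha y+\beta n$, and \eqref{eq:line} gives the second.
\end{proof}

For i.i.d.\ delays, the next lemma supplies a value of $g$.

\begin{lemma}\label{lem:G}
If the delays are i.i.d.\ with finite mean $d$, then $\E[G_n^*]\le(\sqrt d+\sqrt{\log n})^2$.
\end{lemma}
\begin{proof}
The variable $G_t$ is a sum of independent indicators whose means $p_s=\Prob\{\tau_1\ge t-s\}$, $s<t$, add up to at most $d$. For $0<\lambda<1$ we have $e^\lambda-1\le\lambda/(1-\lambda)$, and hence
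\[
e^{\lambda\E[G_n^*]}\le\E\bigl[e^{\lambda G_n^*}\bigr]\le\sum_{t=1}^n\E\bigl[e^{\lambda G_t}\bigr]
=\sum_{t=1}^n\prod_{s<t}\bigl(1+p_s(e^\lambda-1)\bigr)\le n\,e^{d\lambda/(1-\lambda)}.
\]
So $\E[G_n^*]\le(\log n)/\lambda+d/(1-\lambda)$. The infimum over $\lambda$ is the stated bound.
\end{proof}

\begin{corollary}
If the delays are i.i.d.\ with finite mean $d$, then Theorem~\ref{thm:adv} holds with $g=d+2\sqrt{d\log n}+\log n$.
\end{corollary}
Corollary~3 of JGS is the same statement with $g$ increased by $1+\log n$, so it follows as well.

\subsection{Finite stochastic setting}\label{sec:stoch}
Now the predictions are $1,\dots,K$, there is no side information, and $b_1,\dots,b_n$ are i.i.d.\ with an arbitrary law $\nu$. All other randomness, namely the coins of \Base{} and those behind the delays, is collected in a random element $\omega$ independent of $(b_1,\dots,b_n)$. The delay $\tau_t$ may be any function of $\omega$ and $a_1,\dots,a_t$. This covers the prediction-dependent delays of JGS: let $\omega$ contain a table $(\tau_{i,t})$ and set $\tau_t=\tau_{a_t,t}$. We do not assume that $h(1,b_t),\dots,h(K,b_t)$ are independent, or that every feedback eventually arrives.

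Let $\mu_i=\E[r(i,b_1)]$, $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $T_i(t)$ count the rounds $s\le t$ with $a_s=i$. In this setting JGS measure expected regret by
\begin{equation}\label{eq:regret}
\E[R_n]=\sum_{i=1}^K\Delta_i\,\E[T_i(n)],
\end{equation}
and so do we. Comparing with the best prediction in hindsight instead adds $\E[\max_i\sum_t r(i,b_t)]-n\mu^*$ to the regret of every forecaster, delayed or not. Theorem~\ref{thm:stoch} therefore holds under either convention.

\framedtext{\textbf{Algorithm 2: QPM-D (JGS).} Maintain one copy of \Base, its current prediction $I$, and initially empty queues $Q[1],\dots,Q[K]$. In round $t$:
\begin{enumerate}
\item While $Q[I]$ is nonempty, remove its oldest entry, let \Base{} \emph{read} it as the feedback for $I$, and replace $I$ by the next prediction of \Base.
\item Output $a_t=I$.
\item Append each arriving feedback $h_s$ to $Q[a_s]$, say in order of time stamps.
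\end{enumerate}}

Run QPM-D for $n$ rounds. Let $s_1,\dots,s_m$ be the rounds whose feedback \Base{} reads, in the order of reading. Here $m<n$, since the feedback of round $n$ is not read. Let $s_{m+1}<\dots<s_n$ be the remaining rounds, and set
\[
c_k=b_{s_k},\qquad k=1,\dots,n.
\]
This rearrangement depends on the outcomes, but it preserves their law.

\begin{lemma}\label{lem:order}
The variables $c_1,\dots,c_n$ are i.i.d.\ with law $\nu$, and jointly independent of $\omega$.
\end{lemma}
\begin{proof}
Fix $k$ and put $Z=(\omega,c_1,\dots,c_{k-1})$. Unless and until the feedback of round $s$ is read, the value of $b_s$ affects no prediction, no delay and no choice of what to read. So if $s_k=s$, then changing $b_s$ alone changes neither $s_k$ nor $Z$: for $k\le m$ both are settled before that feedback is read, and for $k>m$ it is never read. An event $\{Z\in D,\ s_k=s\}$ is therefore determined by $\omega$ and $(b_t)_{t\ne s}$, and is independent of $b_s$. For all measurable $C$ and $D$,
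\[
\Prob\{Z\in D,\ c_k\in C\}=\sum_{s=1}^n\Prob\{Z\in D,\ s_k=s\}\,\Prob\{b_s\in C\}=\Prob\{Z\in D\}\,\nu(C).
\]
Thus each $c_k$ has law $\nu$ and is independent of $(\omega,c_1,\dots,c_{k-1})$.
\end{proof}

The additive bound, Theorem~6 of JGS, follows by running \Base{} on the rearranged outcomes.

\begin{theorem}\label{thm:stoch}
Let $\E[R_n^{\Base}]$ be the expected regret of \Base{} in $n$ rounds of the same problem without delays. Then QPM-D satisfies
\[
\E[R_n]\le\E[R_n^{\Base}]+\sum_{i=1}^K\Delta_i\,\E[G^*_{i,n}].
\]
\end{theorem}
\begin{proof}
Run \Base{} without delays on $c_1,\dots,c_n$, using the same coins as the copy inside QPM-D. Call its predictions $I_1,\dots,I_n$, and let $N_i$ be the number of them equal to $i$. By Lemma~\ref{lem:order}, $\E[R_n^{\Base}]=\sum_i\Delta_i\E[N_i]$.

The copy inside QPM-D predicts $I_1,\dots,I_{m+1}$, by induction. It starts with $I_1$. If its $k$th prediction is $I_k$ and $k\le m$, then the feedback it reads next comes from $Q[I_k]$ and equals $h(I_k,b_{s_k})=h(I_k,c_k)$, so its next prediction is $I_{k+1}$.

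Suppose $a_t=i$. At that moment $Q[i]$ is empty, so every earlier round with prediction $i$ is either outstanding or already read. There are $G_{i,t}$ rounds of the first kind. There are at most $N_i-1$ of the second, because each answered a different prediction $i$ of \Base, and its current prediction $i$ is unanswered. Adding round $t$ itself gives $T_i(t)\le N_i+G_{i,t}$. Taking the last such $t$, we obtain
\begin{equation}\label{eq:path}
T_i(n)\le N_i+G^*_{i,n},
\end{equation}
which also holds if $i$ is never output. Multiply by $\Delta_i\ge0$, sum over $i$, and take expectations.
\end{proof}

Inequality \eqref{eq:path} holds on every sample path, and $(N_1,\dots,N_K)$ has exactly the joint law of the non-delayed counts. If the delays are at most $\tau_{\max}$, then $G^*_{i,n}\le\tau_{\max}$. If they come from a table whose $i$th row is i.i.d.\ with finite mean $d_i$, then $G_{i,t}$ is at most the number of $s<t$ with $s+\tau_{i,s}\ge t$, so Lemma~\ref{lem:G} gives $\E[G^*_{i,n}]\le(\sqrt{d_i}+\sqrt{\log n})^2$.

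\section{Conclusion and future work}
Both reductions can be analyzed by rearranging the $n$ rounds actually played. BOLD splits them into at most $G_n^*+1$ non-delayed games. QPM-D permutes them into one non-delayed game, and makes each prediction $i$ at most $G^*_{i,n}$ more times than \Base{} does in that game. We have not revisited the separate analyses of UCB1 and KL-UCB in JGS.

Lemma~\ref{lem:order} uses only the fact that unread outcomes influence nothing. Theorem~\ref{thm:stoch} thus holds for any queue discipline that ignores the stored values, and also when delays depend on feedback already read. The lemma can fail when a delay depends on the outcome of its own round, since the first feedback to arrive may then be biased. It would be interesting to know whether an equally short black-box argument can account for that bias.

\end{document}
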